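# Multiclass Boosting Can Need a Tower of Exponentials to Classify Its Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence results for boosting usually concern a surrogate risk, whereas the output of the algorithm is a label. We ask how long the generic boosting algorithm of Neykov, Liu and Cai (2016), under the usual sum-to-zero constraint, can misclassify training observations that it eventually classifies correctly. For every fixed number of classes $n\ge3$, we construct a bag generated by at most $k$ classifiers and a sample of size polynomial in $k$ on which this delay is at least a tower of exponentials of height proportional to $k$. The result covers the exponential, logistic and LogLog losses, as well as SAMME, and the margin of the delayed observation tends to infinity. For the exponential loss, the whole training error can be at least $1-1/k$ from a polynomial round until the tower is reached, and at most $1/k$ in the end. By contrast, with two classes and the exponential or logistic loss, observations with unbounded margins are misclassified for at most singly exponentially many rounds.

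**Keywords:** Boosting, Lower Bounds, Multiclass Classification, Iterated Logarithms, SAMME

## 1. Introduction

Many methods for predicting a categorical outcome $C$ from a predictor $\mathbf X$ fit one score $F_c(\mathbf X)$ per class. Given $N$ observations, a convenient way of doing so is to minimize

$$L(\mathbf F)=\sum_{i=1}^N\phi\{F_{C_i}(\mathbf X_i)\}\qquad\text{subject to}\qquad\sum_cF_c=0 .$$

This criterion underlies SAMME (Zhu et al., 2009) and the algorithms of Zou et al. (2008). Neykov, Liu and Cai (2016), henceforth NLC, proved its Fisher consistency for a large class of possibly non-convex losses, and gave one boosting algorithm for the whole class.

NLC analyze their algorithm for bags of weak learners that are closed under cyclic relabeling, or "looping". The analysis has two parts. Their Proposition 3.3 identifies the observations whose margins $F_{C_i}(\mathbf X_i)$ are infinite at the infimum of $L$. These are set aside, and their Theorem 3.4 gives, for suitable convex losses, a geometric rate on the remaining *hard core*. It is natural to try to complete this analysis with a bound on the number of rounds needed to classify the observations that were set aside.

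Earlier work suggests that such a bound might be large, but not extravagantly so. For two classes, Telgarsky (2012) and Mukherjee et al. (2013) showed that the excess risk after $m$ rounds is $O(1/m)$. The latter authors bounded the constant by a doubly exponential function of $N$, and gave examples that need exponentially many rounds to reach a target risk. Franks and Reichenbach (2021) proved exponential lower bounds on the norms of approximate minimizers in array scaling, whose objective has the same form as the exponential risk over a looped bag. For several classes, it is known that SAMME may never fit the sample even when its weak learning condition holds (Mukherjee and Schapire, 2013; see also Cho and Libgober, 2021). Those examples do not say how long success can take when it does occur.

In this paper we show that, with three or more classes, it can take longer than any tower of exponentials of fixed height. The slow quantity is an iterated logarithm. We borrow this mechanism from Soudry et al. (2018), who found terms $\log m,\log\log m,\dots$ in the path of Euclidean gradient descent on degenerate data. Their analysis does not apply to boosting, which is a greedy coordinate method associated with $\ell_1$ geometry (Telgarsky, 2013; Gunasekar et al., 2018). Our main step is to build a hard core that locks the greedy choice into a cycle, and for which each pass through the cycle is a Euclidean gradient step up to a negligible error. Stable cycles of AdaBoost, with non-vanishing steps, were first studied by Rudin et al. (2004).

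Section 2 states the results, and Section 3 describes the sample and its dynamics. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2. Delayed Classification for a General Class of Loss Functions

In this section we fix the setting and then compare two classes with three or more.

### 2.1 Losses and Algorithms

We identify the labels with $\mathbb Z_n$. The bag *generated* by classifiers $G_1,\dots,G_k$ is their looping closure $\{G_j-s: j\le k,\ s\in\mathbb Z_n\}$. Adding a learner $G$ with step $\beta$ adds $\beta(\mathbb 1\{G(\cdot)=c\}-1/n)$ to $F_c(\cdot)$. Write

$$h=-\phi',\qquad z_i=F_{C_i}(\mathbf X_i),\qquad d_i=\mathbb 1\{G(\mathbf X_i)=C_i\}-1/n ,$$

and call $\sum_i h(z_i)d_i$ the *edge* of $G$.

The *NLC algorithm* is their Algorithm 1 with $g=\exp$. It starts from $\mathbf F=0$, and in each round it adds the learner $G$ and step $\beta\ge0$ that maximize

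$$J(G,\beta)=\sum_{i=1}^N(1-e^{-\beta d_i})\,h(z_i+\beta d_i). \tag{1}$$

By *SAMME* we mean the same procedure with $\phi(z)=e^{-z}$ and with $J$ replaced by the decrease in $L$. Ties may be broken arbitrarily. NLC predict $\operatorname{argmax}_c\phi'(F_c)$. Our results hold for this rule and also for $\operatorname{argmax}_cF_c$.

We call $\phi$ *admissible* if $h>0$, the function $\psi=\log h$ has a bounded continuous second derivative, and

$$-1\le\psi',\qquad \sup\psi'<\tfrac12,\qquad \psi'<0\ \text{ on }[-1,\infty),\qquad \sup_{z\ge0}e^zh(z)<\infty. \tag{2}$$

Since $h(z)e^{-z}$ then decreases strictly to zero, admissible losses belong to the class of NLC. They also satisfy $h(z)\asymp e^{-z}$ on $[-1,\infty)$.

The exponential loss and the logistic loss $\log(1+e^{-z})$ are clearly admissible. So is the non-convex LogLog loss $\log\log(e^{-z}+e)$. Indeed, with $t=e^{z+1}$,

$$h=\frac1{(1+t)\{1+\log(1+1/t)\}}\le\frac1{2+t},\qquad \psi'=h-\frac t{1+t},$$

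and $h$ vanishes at both ends of the real line.

### 2.2 Two Classes

With two classes, an observation with positive margin is correctly classified. This gives a simple benchmark.

**Proposition 2.1** *Let $n=2$, let $\phi$ be the exponential or logistic loss, and run the NLC algorithm on a bag generated by $k$ classifiers. Consider the observations whose margins are unbounded above along the run. There are at most $192N^2k^{k+1}$ rounds at which one of them has a non-positive margin.*

### 2.3 Three or More Classes

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

**Theorem 2.2** *Fix $n\ge3$, and consider either the NLC algorithm with an admissible loss or SAMME. There is a constant $C_0=C_0(n,\phi)$ with the following property. For every sufficiently large $k$, there are a bag generated by at most $k$ classifiers, a sample of size $N\le k^{C_0}$, and an observation in that sample such that:*

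*i. the observation is misclassified after every round $m$ with $1\le m\le\operatorname{tow}(\lfloor k/(20n)\rfloor)$;*

*ii. its margin tends to $+\infty$, and it is correctly classified after all sufficiently late rounds;*

*iii. if $\phi$ is convex, then $\{L(\mathbf F^{(m)})-\inf L\}/N\le C_0k^2/m$ for all $m\ge1$, where $\mathbf F^{(m)}$ is the fit after round $m$ and the infimum is over the span of the bag.*

Part iii shows that the delay is not caused by slow minimization of the risk. For the exponential loss, it can affect almost the whole sample.

**Theorem 2.3** *Fix $n\ge3$, and consider either the NLC algorithm with the exponential loss or SAMME. There is $C_0=C_0(n)$ such that, for every sufficiently large $k$, there are a bag generated by at most $k$ classifiers and a sample of size $N\le k^{C_0}$ on which the training error is*

*i. at least $1-1/k$ after every round $m$ with $N\le m\le\operatorname{tow}(\lfloor k/(20n)\rfloor)$;*

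*ii. at most $1/k$ after all sufficiently late rounds.*

**Remark 2.1** *The height of the tower is at least a fixed power of $N$. Hence no tower of fixed height in $N$ and $k$ bounds the round at which the training error settles near its eventual level, even for three classes.*

## 3. Constructing the Sample

In this section we build the sample of Theorem 2.2 and describe how boosting behaves on it.

We fix $n\ge3$ and rescale $\phi$ so that $h(0)=1$, which does not change the algorithm. Let $K$ be a large even integer. We use $p=8nK$ classifiers $G_1,\dots,G_p$, and we set

$$\nu=p^{-A},\qquad\delta=\nu^4,$$

where $A$ is a sufficiently large integer depending on $n$ and $\phi$.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n$ and $\phi$. The notation $\tilde O(\cdot)$ also hides a power of $p$ whose exponent does not depend on $A$. Terms $o(1)$ vanish as $K\to\infty$, uniformly over the rounds. Unmarked norms are Euclidean.

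A *pattern* $\sigma\in\{0,1\}^p$ records which of $G_1,\dots,G_p$ are correct on an observation. If only these learners have been used, with coefficients $\alpha\in\mathbb R^p$, the margin of that observation is $(\sigma-\mathbf 1/n)^T\alpha$.

### 3.1 A Hard Core That Fixes the Order of the Learners

Divide $\{1,\dots,p\}$ into $K$ consecutive windows of length $8n$. Positions $n,3n,5n,7n$ of each window are *special*, and all others are *plain*. Let $u_t$ have entries $1,-1,-1,1$ at the special positions of window $t$, and zeros elsewhere. The vectors $\mathbf 1,u_1,\dots,u_K$ are orthogonal. Let $\Pi$ be the orthogonal projection onto their span, and put $\rho=(n-1)/n^2$.

**Lemma 3.1** *There is a list $\Omega$ of at most $p^C$ patterns with the following properties. Here $\sigma$ is uniform on $\Omega$, $V$ is its covariance matrix, and $T$ is the strictly lower triangular part of $V$.*

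*i. Always $\mathbf 1^T\sigma=p/n$ and $u_t^T\sigma=0$ for all $t$. Moreover $\mathbb E\sigma=\mathbf 1/n$, so that $V_{jj}=\rho$.*

*ii. The kernel of $V$ is the range of $\Pi$. The non-zero eigenvalues of $V$ are at least $cp^{-3}$, and its absolute row sums are at most $C$.*

*iii. If $I$ is a cyclic interval starting at $j$ and $1\le|I|<p$, then $c\le\sum_{l\in I}V_{jl}\le3\rho/2$.*

*iv. $\Pi T\Pi=-(\rho/2)\Pi$.*

Property iii will force the order $G_1,G_2,\dots,G_p,G_1,\dots$. Property iv will remove the effect of this order on the motion within the kernel of $V$.

Let $a=-h'(0)>0$. Put $b=(2a+1)\rho$ for the NLC algorithm and $b=a\rho$ for SAMME, and define

$$M=bI+aT,\qquad \kappa=(b-a\rho/2)^{-1}.$$

Since $V=\rho I+T+T^T$, we have

$$\kappa\,\Pi M\Pi=\Pi,\qquad \theta^TM\theta=\|\theta\|^2/\kappa+\tfrac a2\,\theta^TV\theta\quad\text{for all }\theta. \tag{3}$$

### 3.2 Leaders, Followers and a Probe

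The sample has four parts. The first three are lists of weighted patterns.

*The core* consists of the patterns in $\Omega$, each with weight $1/|\Omega|$.

*Follower $t$*, for $t=1,\dots,K$, is a pattern with $p/n+1$ ones. Its ones at special positions are exactly the first special positions of windows $1,\dots,t$. Its weight is $\delta\nu$ if $t<K$, and $4\delta\nu$ if $t=K$. Let $f^\circ$ be the weighted sum of $\sigma-\mathbf 1/n$ over the followers.

*The leaders* are at most $p+1$ patterns, each having $p/n+1$ ones and being orthogonal to all $u_t$. Their total weight is $\delta$, and their weighted mean is

$$\pi=\mathbf 1/n+\kappa M\mathbf 1/p+(\kappa M\Pi-I)f^\circ/\delta. \tag{4}$$

Lemma A.1 shows that such patterns exist. We then round their weights to multiples of $\delta^2$.

A pattern of weight $\mu$ is represented by $\mu|\Omega|\delta^{-2}$ observations for each $s=1,\dots,n-1$. On these observations, $G_j$ outputs the true label if $\sigma_j=1$, and the true label plus $s$ otherwise. The true labels are arbitrary, and we may take $\mathbf X_i=i$.

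*The probe* is one further observation. Define $\ell\in\{\pm1\}^p$ by starting with $-1$ on the first half of the positions and $+1$ on the second half, and then changing six signs:

- the last three positions of the first half;
- the second special position of window $K-1$;
- the first and fourth special positions of window $K$.

Every proper non-empty prefix of $\ell$ has sum at most $-1$, and

$$\mathbf 1^T\ell=0,\qquad u_t^T\ell=0\ \ (t\le K-2),\qquad u_{K-1}^T\ell=2,\qquad u_K^T\ell=-4. \tag{5}$$

The probe has label $0$. On it, $G_j$ outputs $0$ if $\ell_j=1$, and $1$ otherwise. Thus $F_0-F_1=\ell^T\alpha$ at the probe.

The sample size is polynomial in $p$. From now on we divide sums over this sample by $(n-1)|\Omega|\delta^{-2}$. The patterns then have their stated weights, and the probe has weight at most $\delta^2$.

### 3.3 Analysis of the Iteration

Write

$$\alpha=x\mathbf 1+\sum_ty_tu_t+r,\qquad\Pi r=0,\qquad w=\delta e^{-x}.$$

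Apart from the contribution of $r$, core patterns have margin $0$, leaders have margin $x$, and follower $t$ has margin $x+y_1+\dots+y_t$.

The *current weight* of a pattern is its weight multiplied by the value of $h$ at its margin. Let $w_t$ be the current weight of follower $t$, and let $W_t=w_t+\dots+w_K$. Let $W$ be the total current weight of the leaders and followers, and let $f$ be the sum of their vectors $\sigma-\mathbf 1/n$ under the current weights. Then

$$\Pi f=\frac Wp\mathbf 1+\sum_t\frac{W_t}4u_t. \tag{6}$$

We call $p$ consecutive rounds that use $G_1,\dots,G_p$ in this order a *sweep*.

**Proposition 3.2** *For $A$ and $K$ sufficiently large, the run consists entirely of sweeps. At the start of each sweep, $0\le y_t\le x/(4K)$, $\|r\|=\tilde O(w)$, and*

$$W\asymp w,\qquad w_t\asymp\nu w\,e^{-y_1-\dots-y_t}. \tag{7}$$

*The vector $\beta$ of steps taken in that sweep satisfies*

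$$\|\beta-\kappa\Pi f\|_1\le w_K/p. \tag{8}$$

*Before each round of the sweep all edges are $O(w/p)$, and the edge of the next learner is $\asymp w/p$. These statements remain true if the weight of the probe is reset before each round to an arbitrary value in $[0,\delta^2]$.*

Thus a sweep is a projected gradient step, with an error that is small even compared with the weakest follower. By (6) and (7), each $y_{t+1}$ then grows roughly like $\log y_t$. By (5), the label of the probe is decided by the last two of these variables.

## 4. Discussion

If the observations outside the hard core are deleted from the sample of Section 3, only the core remains. For a convex loss, $\mathbf F=0$ is already optimal there. The geometric rate of NLC thus holds trivially on the reduced sample, while on the full sample a training label is wrong for a tower of rounds. The obstruction is that $L$ sees only the score of the observed class. With three classes, that score can diverge while its difference from a competing score moves extremely slowly.

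The results are worst-case statements. The construction uses the exact identity in Lemma 3.1 iv, and we make no claim about randomly drawn samples. Theorem 2.3 uses the multiplicative structure of the exponential loss, and we have not extended it to other losses. We also do not know whether a tower of polynomial height is an upper bound on the delay when $n\ge3$.

## Appendix A. Proofs

**Proof [Proof of Proposition 2.1]** In this proof the loss and the sums are not rescaled. Both losses satisfy $\phi(z)\ge\max(-z,0)$, $h\le\phi$ and $\phi(0)\le1$.

We first bound the progress of one round, for any $n$. By convexity and $1-e^{-x}\le x$, the decrease in $L$ is at least $J$. Since $\psi'\ge-1$, for $|x|\le1/6$ we have

$$(1-e^{-x})h(z+x)\ge(e^{-x}-e^{-2x})h(z)\ge(x-3x^2)h(z).$$

Let $\gamma\in[0,L]$ be the largest edge. Trying $\beta=\gamma/(6L)$ in (1) shows that

$$\text{one round decreases }L\text{ by at least }\gamma^2/(12L). \tag{9}$$

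The same bound holds for SAMME, which maximizes the decrease.

Now let $n=2$, and let $D\in\{\pm1\}^{N\times k}$ record where the generating classifiers are correct. The margin vector lies in the column space of $D$, and its entries are at least $-N$ because $L\le N$. Suppose that margin $i$ is unbounded above. Then this polyhedron has a recession direction with positive $i$th entry. Hence $Du\ge\mathbf e_i$ is solvable, where $\mathbf e_i$ is the $i$th unit vector. By Cramer's rule and Hadamard's inequality, a basic solution has $\|u\|_1\le k^{(k+1)/2}$.

Whenever $z_i\le0$, it follows that

$$\tfrac12\le h(z_i)\le\sum_lh(z_l)(Du)_l\le2\gamma k^{(k+1)/2}.$$

By (9), the next round decreases $L$ by at least $1/(192Nk^{k+1})$. The total decrease is at most $N$. ■

**Proof [Proof of Lemma 3.1]** We first define a random pattern in three stages.

1. Choose uniformly one of the $n$ partitions of the cycle $\mathbb Z_p$ into arcs of $n$ consecutive positions. Each arc has at most one special position, and all special positions have the same offset within their arcs.
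2. In each window, give the two outer special positions independent Bernoulli$(1/n)$ bits. Give the two inner special positions the same two bits in random order.
3. In each arc that has no one yet, put a one at a uniformly chosen plain position. Set all remaining entries to zero.

Every arc has exactly one entry equal to one, at a uniformly distributed position. This gives i. The mean does not depend on the partition, so $V$ is the average of the conditional covariance matrices.

Given the partition, group the arcs into $K$ independent packets. Each packet consists of the four special arcs of one window and four other arcs. Its outcome is a function of a uniform variable on $\mathbb Z_Q$, where $Q=2n^6(n-1)^4$. Pairwise independence of these variables suffices to preserve i and $V$. We obtain it from the values of a uniformly random affine function over $\mathbb Z_Q$ at $K$ distinct points of $\{0,1\}^{\lceil\log_2K\rceil}$. This gives a list $\Omega$ of size $nQ^{1+\lceil\log_2K\rceil}\le p^C$.

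*Property ii.* Positions at cyclic distance greater than $8n$ are uncorrelated, which bounds the row sums. By i, $V\Pi=0$.

Suppose that $\theta^TV\theta\le1$. Conditional variances add over packets, so changing the outcome of one packet changes $\theta^T\sigma$ by $O(1)$. Since $n\ge3$, any two successive plain positions share an arc in some partition. Moving a one between them shows that their entries of $\theta$ differ by $O(1)$. After subtracting a multiple of $\mathbf 1$, all plain entries are therefore $O(p)$.

Switching on one outer and one inner bit of a window shows that the corresponding two entries have sum $O(p)$. This holds for all four such pairs. Hence $\theta$ is entrywise within $O(p)$ of the range of $\Pi$, and $\|\theta-\Pi\theta\|^2=O(p^3)$.

*Property iii.* Fix the partition. Let $B$ be the arc containing $j$, and let $o$ be the number of positions that precede $j$ in $B$. The contribution of $B$ to $\operatorname{Cov}(\sigma_j,\sum_{l\in I}\sigma_l)$ is $|B\setminus I|/n^2$. This lies in $[0,\rho]$, and it is at least $1/n^2$ if $o\ge1$.

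Another arc contributes zero unless $I$ cuts it. There is at most one such arc $B'$. If it exists, then $I\cap B'$ is an initial segment of $B'$, and $|B\setminus I|=o$. Its contribution is zero unless $B$ and $B'$ contain an outer and an inner special position of one window. In that case the two bits have covariance $\rho/2$, and the contribution is $\lambda\lambda'\rho/2$. Here $\lambda$ and $\lambda'$ are the slopes of the conditional means of $\sigma_j$ and $\sum_{l\in I\cap B'}\sigma_l$ in the respective bits. Both lie in $[-1,1]$, which proves the upper bound.

For the lower bound there are two cases. If $j$ is plain, then $\lambda=-1/(n-1)$, so $B'$ contributes at least $-1/(2n^2)$. If $j$ is special, then $\lambda=1$ and $\lambda'\ge-o/(n-1)$, so $B'$ contributes at least $-o/(2n^2)$. In all cases the total is at least $1/(2n^2)$ when $o\ge1$, and at least $-1/(2n^2)$ when $o=0$. Its average over the partitions is at least $(n-2)/(2n^3)$.

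*Property iv.* If $v\in\ker V$, then $v^TTv=-\rho\|v\|^2/2$. Special positions in different windows are uncorrelated, so $u_t^TTu_{t'}=0$ for $t\ne t'$.

Let $j$ be special. Every other arc that is correlated with $\sigma_j$ lies wholly before or wholly after $j$ in the order $1,\dots,p$, and has constant sum. Hence $(T\mathbf 1)_j$ is the average of $-o/n^2$, which is $-\rho/2$ for every special $j$. It follows that $u_t^TT\mathbf 1=0$. Finally, $\mathbf 1^TTu_t=u_t^T(V-\rho I-T)\mathbf 1=0$. ■

**Lemma A.1** *The vector $\pi$ in (4) is a convex combination of at most $p+1$ patterns, each having $p/n+1$ ones and being orthogonal to all $u_t$.*

**Proof [Proof of Lemma A.1]** By (3), $\Pi(\pi-\mathbf 1/n)=\mathbf 1/p$. Thus $\mathbf 1^T\pi=8K+1$ and $u_t^T\pi=0$. Also $\pi_j=1/n+O(1/p)+\tilde O(\nu)=1/n+o(1)$.

The polytope $\{z\in[0,1]^4:z_1+z_4=z_2+z_3\}$ has integer vertices. We may therefore draw the special entries with means $\pi_j$, in such a way that they are always orthogonal to each $u_t$. Let $S\le4K$ be their sum.

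Given these entries, rescale the plain part of $\pi$ to have sum $8K+1-S$. There are at least $20K$ plain positions, so the rescaled entries lie in $[0,1]$. A point of the unit cube with integer sum is a mixture of $0/1$ vectors with that sum, and we draw the plain entries from such a mixture. The rescaling factor has mean one, so the resulting pattern has mean $\pi$. Carathéodory's theorem bounds the number of patterns. ■

**Lemma A.2** *Suppose that all core margins lie in $[-\tau,\tau]$, and that the other observations have margins at least $-1$ and total current weight at most $\tau$. If $\tau$ is sufficiently small, then a learner with edge $\gamma$ satisfies*

$$\max_{\beta\ge0}J=\max(\gamma,0)^2/(2b)+O(\tau^3).$$

*If $\gamma>0$, every maximizer equals $\gamma/b+O(\tau^2)$.*

**Proof [Proof of Lemma A.2]** Every learner in the bag is correct on exactly a fraction $1/n$ of the core. In particular $\gamma=O(\tau)$.

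Consider first (1). By (2), $|\psi'|\le1$, and for $s\ge0$ we have $h(s)\le1$ and $(e^s-1)h(-s)\ge(e^s-1)e^{-s/2}\ge s$. We bound separately the core observations on which the learner is correct, those on which it is wrong, and the rest. This gives

$$J\le\frac{e^{\tau}}n\bigl(1-e^{-\beta(n-1)/n}\bigr)-e^{-\tau}\rho\beta+\tau\beta\le\beta\{C\tau-c\min(\beta,1)\}.$$

Hence all maximizers are $O(\tau)$. For $\beta=O(\tau)$, differentiation gives $J''=-\rho(1+2a)+O(\tau)=-b+O(\tau)$. Therefore $J'=\gamma-b\beta+O(\tau^2)$, and both claims follow.

For SAMME, $J$ is concave and has the same expansion of $J'$ for $\beta=O(\tau)$, with $b=a\rho$. ■

**Proof [Proof of Proposition 3.2]** At the start of a sweep, put

$$\bar\beta=\kappa\Pi f,\qquad\varepsilon=f-aV\alpha-M\bar\beta .$$

By (3), $\Pi\varepsilon=0$. On the range of $V$ we use the norm $\|\varepsilon\|_*=(\varepsilon^TV^+\varepsilon)^{1/2}$, where $V^+$ is the pseudoinverse. Lemma 3.1 gives $c\|\varepsilon\|\le\|\varepsilon\|_*\le Cp^{3/2}\|\varepsilon\|$. We prove by induction over the sweeps that

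$$\|\varepsilon\|_*\le w^{3/2},\qquad0\le y_t\le x/(4K),\qquad\|r\|\le1/p. \tag{10}$$

At $\alpha=0$, definition (4) gives $f=\kappa M\Pi f$ before the weights are rounded. After rounding, $\varepsilon=\tilde O(\delta^2)$. Thus (10) holds initially. Assume now that it holds at the start of a sweep.

*Sizes.* The vector $r$ contributes at most $p^{-1/2}$ to any margin, and (7) follows. Since $\sum_ty_t\le x/4$ and $\nu=\delta^{1/4}$, we also have

$$w_K\ge cw^{5/4}. \tag{11}$$

The probe has margin at least $px/6-2\sum_ty_t-p^{-1/2}\ge2x-p^{-1/2}$, so its current weight is $O(w^2)$.

The vectors $f$, $\bar\beta$ and $\varepsilon$ are $\tilde O(w)$. Since $aVr=f-M\bar\beta-\varepsilon$, we get $\|r\|=\tilde O(w)$. With $\beta_0=\kappa W/p$, equation (6) gives $\bar\beta_j=\beta_0\{1+O(p^2\nu)\}$ for every $j$.

*The order of the learners.* We show by induction on $j$ that round $j$ of the sweep selects $G_j$, with a step that satisfies

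$$\{M(\beta-\bar\beta)\}_j=\varepsilon_j+\tilde O(w^2). \tag{12}$$

The matrix $M$ is lower triangular. By (3), each of its leading principal submatrices has an inverse of norm at most $\kappa$. Hence (12) for the indices below $j$ implies that $\beta_l=\bar\beta_l+O(w^{3/2})\le2\beta_0$ for $l<j$.

Lemma A.2 therefore applies before round $j$, with $\tau=\tilde O(w)$. We expand $h$ at zero on the core, and use $|\psi'|\le1$ elsewhere. The edge of $G_i$ is then

$$\gamma_i=(M\bar\beta+\varepsilon)_i-a\sum_{l<j}V_{il}\beta_l+\tilde O(w^2). \tag{13}$$

The remainder uses the earlier steps only through $\beta_l\le2\beta_0$, so its constants do not grow with $j$. Since $V\mathbf 1=0$, equation (13) gives

$$\gamma_i=\beta_0\Bigl\{b-a\sum_{l\in I}V_{il}+o(1)\Bigr\},$$

where $I$ is the cyclic interval from $i$ to $j-1$, taken to be empty if $i=j$.

Thus $\gamma_j=\beta_0\{b+o(1)\}$. For $i\ne j$, Lemma 3.1 iii and $b\ge a\rho$ give

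$$-b/2-o(1)\le\gamma_i/\beta_0\le b-c.$$

Except at the probe, wrong outputs are divided equally among the $n-1$ shifts. Hence for $s\ne0$ and any $i$, the edge of $G_i-s$ is $-\gamma_i/(n-1)+O(w^2)\le\beta_0\{b/4+o(1)\}$.

By Lemma A.2, the maximum of $J$ for $G_j$ exceeds that for every other learner by at least $c\beta_0^2-\tilde O(w^3)>0$. So $G_j$ is selected, and $b\beta_j=\gamma_j+\tilde O(w^2)$. Together with (13), this proves (12). It also proves the assertions about edges.

*The end of the sweep.* Put $\theta=M^{-1}\varepsilon$. We have shown that

$$\beta=\bar\beta+\theta+\tilde O(w^2),\qquad\|\theta\|=O(w^{3/2}).$$

Since $w^{1/4}\le\nu$, inequality (11) yields (8). Write $\Delta$ for the change over the sweep. Then (6) and (8) give

$$\Delta x=\{1+o(1)\}\kappa W/p,\qquad\Delta y_t=\kappa W_t/4+O(w_K/p). \tag{14}$$

In particular $0<\Delta y_t\le CpK\nu\,\Delta x\le\Delta x/(4K)$. The new $r$ is still $\tilde O(w)$. Thus the last two parts of (10) persist.

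Finally, $V\bar\beta=0$ and $\Delta f=\tilde O(w^2)$. The new value of $\varepsilon$ is therefore $\varepsilon-aV\theta+\tilde O(w^2)$. We use the classical energy identity for relaxation methods (see Keller, 1965), which here follows from (3):

$$\|\varepsilon-aV\theta\|_*^2=\|\varepsilon\|_*^2-2a\,\theta^TM\theta+a^2\theta^TV\theta=\|\varepsilon\|_*^2-\frac{2a}\kappa\|\theta\|^2 .$$

As $\|M\|=O(1)$, we have $\|\theta\|\ge cp^{-3/2}\|\varepsilon\|_*$. The new $\|\varepsilon\|_*$ is thus at most $(1-cp^{-3})w^{3/2}+\tilde O(w^2)$, while the new $w$ is at least $w(1-Cw)$. For large $A$, the first part of (10) persists as well. ■

**Proof [Proof of Theorem 2.2]** Let $K$ be the largest even integer not exceeding $k/(9n)$. For large $k$, we have $p\le8k/9$ and $K/2\ge k/(20n)$. We use the sample of Section 3, with the probe as the distinguished observation.

*Part i.* For $t<K$, equations (7) and (14) give

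$$\Delta y_t-\Delta y_{t+1}\ge cw_t\ge\frac{c'e^{y_{t+1}}}{K-t}\,\Delta y_{t+1}\ge\frac{c_1}{K-t}\,\Delta(e^{y_{t+1}}),$$

where the last step uses $0\le\Delta y_{t+1}\le1$. Sum over the sweeps and write $Y_i=y_{K-i}$. At the start of any sweep,

$$Y_i\ge Y_{i-1}+\frac{c_1}i\,(e^{Y_{i-1}}-1),\qquad i=1,\dots,K-1. \tag{15}$$

Suppose that $Y_0\ge\log2$. Since (15) implies $Y_i\ge(1+c_1/i)Y_{i-1}$, we get $Y_{\lceil K/4\rceil}\ge K^{c_2}$ for some $c_2>0$ and all large $K$. Moreover, $c_1(e^Y-1)/K\ge2^Y$ whenever $Y\ge K^{c_2}$ and $K$ is large. At least $K/2$ applications of (15) remain, so $y_1\ge\operatorname{tow}(K/2)$.

A sweep increases $y_1$ by at most one. Consequently, $y_K<\log2$ at the start of each of the first $\operatorname{tow}(K/2)$ sweeps. In these sweeps, $|\psi'|\le1$ gives

$$w_K/w_{K-1}\ge4e^{-y_K-o(1)}\ge2-o(1).$$

By (5), (6) and (8),

$$\ell^T\beta=\frac\kappa2(w_{K-1}-w_K)+O(w_K/p)<0.$$

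The proper partial sums of $\ell_j\beta_j$ are also negative. Indeed, those of $\ell$ are at most $-1$, while $\beta_j=\beta_0\{1+O(p^2\nu)\}$ and $p^3\nu=o(1)$.

Thus $\ell^T\alpha<0$ after every round of these sweeps. At the probe we then have $F_1>F_0\ge-1$, and hence also $\phi'(F_1)>\phi'(F_0)$. Both prediction rules err.

*Part ii.* By (7) and (14),

$$\Delta x\ge c\delta e^{-x}/p,\qquad\Delta y_1\ge c\nu e^{-y_1}\Delta x,\qquad\Delta y_{t+1}\ge cK^{-1}e^{-y_{t+1}}\Delta y_t .$$

It follows in turn that $x,y_1,\dots,y_K$ tend to infinity along the run. Next, $\Delta y_K/\Delta y_{K-1}\le Ce^{-y_K}\to0$, so $y_K/y_{K-1}\to0$. Therefore

$$\ell^T\alpha=2y_{K-1}-4y_K+\ell^Tr\longrightarrow+\infty .$$

This also holds within sweeps, since the steps tend to zero.

At the probe, $F_c=-px/n$ for $c\notin\{0,1\}$. Eventually $F_0>F_1>0$ and $F_0\ge(1/2-1/n)px\ge px/(2n)$. So $F_0\to\infty$, and $F_0$ is eventually the largest score.

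For the other prediction rule, let $\vartheta=\max(0,\sup\psi')<1/2$. Eventually $h(F_0)<h(F_1)$ and

$$h(F_0)\le Ce^{-px/(2n)}<e^{-\vartheta px/n}\le h(-px/n).$$

Hence $\phi'(F_0)$ is eventually the largest as well.

*Part iii.* The core margins have mean zero for every combination of learners in the bag. By Jensen's inequality, the risk of the core is always at least $\phi(0)$. During a sweep it is $\phi(0)+\tilde O(w^2)$. Since $\phi(z)-\phi(\infty)\le Ch(z)$ for $z\ge-1$, the losses of the other observations exceed $\phi(\infty)$ by $O(w)$ in total. The excess risk is thus $O(w)$.

By (14), $1/w$ increases by at least $c/p$ per sweep, starting from $1/\delta\ge1$. In the sweep that contains round $m$, we therefore have $w\le Cp^2/m$. ■

**Proof [Proof of Theorem 2.3]** Take $K$ as in the preceding proof. Let $\mathcal D$ be the sample of Section 3 without the probe, and call the learners in its bag the *main* learners. Let $q$ be the least integer with $5k(0.91)^q\le\delta^2$. We add $2q+1=O(\log k)$ *auxiliary* classifiers, so that there are at most $k$ generating classifiers in all.

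The *symbol* of an auxiliary classifier on an observation is its output minus the true label. Consider the list that contains $0$ exactly $n-1$ times and each of $1,\dots,n-1$ once, and let $P^0$ be its empirical distribution. Replace each observation of $\mathcal D$ by $(2n-2)^{2q+1}$ observations, one for each way of choosing the auxiliary symbols from this list.

If this produces $N_0$ observations, add $kN_0$ copies of the probe. Their auxiliary symbols $s_i$ equal $0$ for $q$ of the indices $i$, and $1$ for the other $q+1$. Then $\delta^{-4}\le N\le k^{C_0}$, and the probes form a fraction $k/(k+1)$ of the sample. It suffices to determine how they are classified.

*Factorization of the risk.* Let $a_i(s)$ be the contribution of the $i$th auxiliary loop to the margin of an observation with symbol $s$. Then $\sum_sa_i(s)=0$. Put

$$\Lambda_i=\sum_sP^0(s)e^{-a_i(s)},\qquad P_i(s)=P^0(s)e^{-a_i(s)}/\Lambda_i,\qquad\Lambda=\prod_i\Lambda_i .$$

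Up to a fixed factor, the risk is

$$\Lambda\,\bigl(L_{\mathcal D}+\mu_*e^{-z_*}\bigr). \tag{16}$$

Here $L_{\mathcal D}\ge1$ is the normalized risk of $\mathcal D$ and $z_*$ is the margin of the probe, both computed from the main learners alone. The total weight of $\mathcal D$ is at most $2$, and $4(n-1)/n^2\le8/9$. Hence

$$\mu_*\le2k\prod_i\frac{P_i(s_i)}{P^0(s_i)}\le4k\,(8/9)^q\prod_inP_i(s_i). \tag{17}$$

For the exponential loss and fixed $\beta>0$, the criterion $J$ of either algorithm increases strictly with the weighted accuracy of the learner. Both algorithms thus select a most accurate learner whenever some accuracy exceeds $1/n$.

*The main steps.* We show inductively that the main steps follow Proposition 3.2. Call a round *quiet* if $nP_i(s_i)\le1.01$ for all $i$.

In a quiet round, (17) gives $\mu_*\le\delta^2$. By (16), if a main learner is selected, then it and its step are as in Proposition 3.2, with probe weight $\mu_*$.

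In any other round, some auxiliary learner is correct on the probes and has weighted accuracy $P_i(s_i)>1.01/n$ on the remaining observations. Every main learner has accuracy $1/n+O(\delta)$ on those observations, so no main learner is selected. This completes the induction.

In both kinds of round, the best accuracy is at least $1/n+cw/p$. By (9), the risk falls by a factor of at most $1-c'w^2/p^2$. The unnormalized risk starts at $N$. It stays at least $1$, because some copy of a core observation has non-positive margin.

Each main step is therefore preceded by at most $Cp^2w^{-2}\log N$ consecutive auxiliary steps. In particular, there are infinitely many main steps. Since $N\ge\delta^{-4}$, the first of them occurs before round $N$ when $k$ is large.

The proof of Theorem 2.2 now applies to the sequence of main steps. It gives $\ell^T\alpha\le0$ throughout the first $\operatorname{tow}(K/2)$ rounds, and $\ell^T\alpha\to\infty$ and $x\to\infty$ along the run.

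*The auxiliary votes.* When a main learner is selected, every accuracy is at most $1/n+O(\delta)$, and the probes carry a share $O(\delta^2)$ of the current weight. Hence $P_i(s)=1/n+O(\delta)$ for all $i$ and $s$.

Let $U$ be the uniform distribution on $\mathbb Z_n$. Since $\sum_sa_i(s)=0$,

$$\log\Lambda=\text{constant}+\sum_i\operatorname{KL}(U\,\|\,P_i).$$

At a main step, this sum of divergences is $O(q\delta^2)$. Until the next main step, $L_{\mathcal D}$ is fixed and (16) does not increase. So the sum can rise by at most $O(\delta^2)$. By Pinsker's inequality, at every round from the first main step on,

$$a_i(0)-a_i(s)=\log(n-1)+O(\sqrt q\,\delta)\qquad(s\ne0).$$

At the probes, the auxiliary loops contribute $\sum_ia_i(s_i-c)$ to $F_c$. These contributions are bounded along the run, and

$$F_0-F_1=\ell^T\alpha-\log(n-1)+O(q^{3/2}\delta).$$

This is negative for $N\le m\le\operatorname{tow}(K/2)$, which proves i. Since $\ell^T\alpha\to\infty$ and $x\to\infty$, the score $F_0$ is eventually the largest, which proves ii. ■
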